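\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Qp}{\mathcal{Q}_{p}}
\newcommand{\Qd}{\mathcal{Q}_{d}}
\newcommand{\Ae}{A_{\varepsilon}}
\newcommand{\Be}{B_{\varepsilon}}

\begin{document}

\title{Short Proofs of Stability and Single-Release Differential Privacy for Quantized Platoon Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhang, Li, and Lin studied a homogeneous vehicle platoon that follows a constant-speed leader and exchanges quantized states over a graph whose pinned Laplacian has real positive eigenvalues. Their main result concerns unbiased random rounding with step $\Delta$. It asserts that the tracking error vanishes in the mean with bounded second moment, and that the quantizer is $(0,\zeta/\Delta)$-differentially private for states within $\ell_1$ distance $\zeta$. This paper proves each assertion in a few lines. Privacy of one release of the whole state vector follows from rounding two inputs with the same dither, with no case analysis. Stability follows from one Lyapunov identity, whose cross term has mean zero. The identity shows that any measurable solution of their continuous-time model, started with finite second moment, tends to zero in mean square. It also shows that the model is only formal: with a moving leader and a deterministic initial state, there is no such solution. We therefore prove the stability conclusions for the sample-and-hold implementation as well, with the original constant as a bound on the limit superior, for all sufficiently small sampling periods.
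\end{abstract}

\section{Introduction}
Vehicles in a platoon keep their spacing by broadcasting position, velocity, and acceleration, and anyone who listens to the channel receives the same data. Rounding the messages to a grid hides part of this information but disturbs the feedback loop. Zhang, Li, and Lin~\cite{ZLL} analyzed both effects. Their main result consists of two theorems on the probabilistic quantizer: a bound on the tracking error~\cite[Theorem~3]{ZLL} and a differential privacy guarantee~\cite[Theorem~4]{ZLL}.

Privacy through random quantization was studied earlier by Wang and Ba\c{s}ar~\cite{WB} for a ternary quantizer, and by Liu, Kawano, and Cao~\cite{LKC} for the quantizer considered here. The proofs in \cite[Appendix~I]{LKC}, \cite{ZLL}, and \cite[Lemma~6]{ZKMW} ask whether two scalar inputs lie in the same cell or in neighboring cells, and then go through the possible output events. The shortest earlier proof that we know is in the revised version~\cite{ZLL2} of~\cite{ZLL}. It computes a scalar total variation distance in each of the two cases, and passes to vectors by subadditivity of total variation over product measures.

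For stability, the proof in~\cite{ZLL} bounds the covariance matrix of the quantization errors, writes the second moment of the state as a double integral, and reduces it to a single integral by treating the errors as white noise. The revision~\cite{ZLL2} uses Minkowski's integral inequality instead and obtains a different constant.

The tools used below are known. Random rounding is quantization with a uniform dither~\cite{Sch,ACR}. Sharing the dither between two inputs gives the classical monotone coupling. Wang and Wang~\cite[Theorem~1 and Corollary~1]{WW}, working on the rounding of neural network weights, state the scalar identity that we use and the resulting disagreement probability, which they compare with total variation. Rounding with shared randomness also appears in replicable learning~\cite{KKLVZ}, and coupling is an established method of proving privacy~\cite{Hsu}. The triangularization in Lemma~\ref{lem:R} is standard~\cite{FM}, and \cite{ZLL2} uses it with the same Lyapunov function. We prove what we need from these works directly.

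This paper makes three contributions. First, it proves the privacy theorem by one coupling of the whole output vectors, which removes both the case analysis and the product-measure step. Second, it proves both parts of the stability theorem by taking the expectation of one Lyapunov identity, with no variance bound, covariance matrix, or assumption on correlation in time. This proof uses the measurability and finite initial second moment that \cite{ZLL2} makes explicit. Third, it shows that the continuous-time model has no solution for a moving leader and a deterministic initial state, and that the same cancellation gives stability under sufficiently fast sampling, where solutions always exist.

Section~\ref{sec:model} sets up the model and the only lemma. Section~\ref{sec:det} recalls the two deterministic results, for which we claim no novelty and which the main proofs do not use. Section~\ref{sec:prob} proves the main result, and Section~\ref{sec:concl} concludes. Theorems are numbered as in~\cite{ZLL}.

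\textit{Notations:} $\|\cdot\|$ is the Euclidean norm or its induced matrix norm, $\|\cdot\|_1$ is the $\ell_1$ norm, and $\otimes$ is the Kronecker product. Symmetric matrices are compared in the semidefinite order.

\section{Modeling and Problem Description}\label{sec:model}

\subsection{Communication Topology}
There is a leader, indexed by $0$, and there are $N$ followers. Put $m_{ij}=1$ if follower $i$ hears follower $j\neq i$, and $s_i=1$ if it hears the leader. All other $m_{ij}$ and $s_i$ are zero. Let $L$ be the Laplacian of $[m_{ij}]$ and let $H=L+\mathrm{diag}(s_1,\dots,s_N)$ be the pinned Laplacian. As in~\cite{ZLL}, we assume throughout that $H$ has real eigenvalues $0<\lambda_1\le\dots\le\lambda_N$. It need not be diagonalizable.

\subsection{Vehicle Longitudinal Dynamics}
After feedback linearization, the state $x_i=[p_i,v_i,a_i]^\top$ of follower $i$ obeys $\dot x_i=Ax_i+Bu_i$, where
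\[
A=\begin{bmatrix}0&1&0\\0&0&1\\0&0&-1/\tau\end{bmatrix},\qquad
B=\begin{bmatrix}0\\0\\1/\tau\end{bmatrix},\qquad \tau>0.
\]
The leader has a given constant speed $v_0$, so $x_0=[v_0t,v_0,0]^\top$ and $\dot x_0=Ax_0$. We stack $x_0,\dots,x_N$ into $\chi\in\mathbb{R}^{\nu}$, where $\nu=3(N+1)$.

\subsection{Problem Formulation}
For a desired spacing $d_r$, put $d_i=[id_r,0,0]^\top$. The tracking error of follower $i$ is $\varepsilon_i=x_i+d_i-x_0$. Vehicle $i$ transmits a quantized version $q_i$ of $x_i$, and the controller of~\cite{ZLL} is
\begin{equation}\label{eq:u}
u_i=K\Big(\sum_{j=1}^N m_{ij}(q_j+d_j-q_i-d_i)+s_i(q_0-q_i-d_i)\Big).
\end{equation}
Here $K=B^\top P$, where $P>0$ and $\gamma>0$ satisfy
\begin{equation}\label{eq:P}
PA+A^\top P-2\lambda_1PBB^\top P\le-\gamma I.
\end{equation}
Let $e_i=q_i-x_i$. For $i=1,\dots,N$, stack the $\varepsilon_i$ into $\varepsilon$ and the $e_i-e_0$ into $\bar e$. Since $q_i+d_i-q_0=\varepsilon_i+e_i-e_0$, the stacked input is $u=-(H\otimes K)(\varepsilon+\bar e)$. Since $Ad_i=0$, we also have $\dot\varepsilon_i=A\varepsilon_i+Bu_i$. Hence
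\begin{equation}\label{eq:loop}
\dot\varepsilon=\Ae\varepsilon-\Be\bar e,
\end{equation}
with $\Be=H\otimes BK$ and $\Ae=I_N\otimes A-\Be$. A solution is a locally absolutely continuous path that satisfies \eqref{eq:loop} for almost every $t$.

\begin{lemma}\label{lem:R}
There is a matrix $R>0$ with $\Ae^\top R+R\Ae=-I$.
\end{lemma}
\begin{IEEEproof}
Triangularizing $H$ shows that $\Ae$ is similar to a block triangular matrix with diagonal blocks $F_i=A-\lambda_iBK$. By \eqref{eq:P} and $\lambda_i\ge\lambda_1$, we have $PF_i+F_i^\top P\le-\gamma I$. So every $F_i$ is Hurwitz, and hence so is $\Ae$. Take $R=\int_0^\infty e^{\Ae^\top t}e^{\Ae t}\,dt$.
\end{IEEEproof}

Let $\alpha$ and $\beta$ be the smallest and largest eigenvalues of $R$, and put $V=\varepsilon^\top R\varepsilon$. Then $\alpha\|\varepsilon\|^2\le V\le\beta\|\varepsilon\|^2$, and along~\eqref{eq:loop}
\begin{equation}\label{eq:V}
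\dot V=-\|\varepsilon\|^2-2\varepsilon^\top R\Be\bar e .
\end{equation}

\section{Deterministic Quantization}\label{sec:det}

\subsection{Deterministic Quantizer for Platoon Control}
Here $q_i=\Qd(x_i)$, where $\Qd(z)=\Delta\lfloor z/\Delta+1/2\rfloor$ acts entrywise and $\Delta>0$.

\begin{theorem}\label{thm:uub}
Under \eqref{eq:u} with $q_i=\Qd(x_i)$, the tracking error is uniformly ultimately bounded.
\end{theorem}
\begin{IEEEproof}
We have $\|\bar e\|^2\le3N\Delta^2$. By Young's inequality, the cross term in \eqref{eq:V} is at most $\frac12\|\varepsilon\|^2+b$, where $b=6N\|R\Be\|^2\Delta^2$. Thus $\dot V\le-V/(2\beta)+b$, and
$\alpha\|\varepsilon(t)\|^2\le e^{-t/(2\beta)}V(0)+2\beta b$.
\end{IEEEproof}

\subsection{Privacy Analysis}
\begin{definition}
A quantizer provides \emph{$\infty$-diversity} if each of its possible outputs arises from infinitely many inputs.
\end{definition}

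\begin{theorem}\label{thm:div}
The quantizer $\Qd$ provides $\infty$-diversity.
\end{theorem}
\begin{IEEEproof}
The inputs that give the output $\bar\chi$ form the cube $\bar\chi+[-\Delta/2,\Delta/2)^{\nu}$.
\end{IEEEproof}

\section{Probabilistic Quantization}\label{sec:prob}

\subsection{Probabilistic Quantizer for Platoon Control}
Write a real number as $z=(n+\theta)\Delta$ with $n\in\mathbb{Z}$ and $0<\theta\le1$, and set
\begin{equation}\label{eq:Qp}
\Qp(z)=\begin{cases}(n+1)\Delta&\text{with probability }\theta,\\ n\Delta&\text{with probability }1-\theta.\end{cases}
\end{equation}
The entries of a vector are rounded independently. Directly from \eqref{eq:Qp}, $\E[\Qp(z)]=z$ and $|\Qp(z)-z|\le\Delta$.

The vehicles \emph{quantize at time $t$} if, conditionally on $\chi(t)$, the stacked message has the law of $\Qp(\chi(t))$. At such a time,
\begin{equation}\label{eq:unb}
\E[\bar e(t)\mid\chi(t)]=0,\qquad \|\bar e(t)\|^2\le12N\Delta^2.
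\end{equation}
In the model of~\cite{ZLL} the vehicles quantize at every time. The two regularity conditions in the next theorem are implicit in~\cite{ZLL} and are stated in~\cite{ZLL2}. Put
\[
W=\int_0^\infty e^{\Ae t}\Be\Be^\top e^{\Ae^\top t}\,dt .
\]

\begin{theorem}\label{thm:stab}
Let $\varepsilon$ be a solution of \eqref{eq:loop} in which the vehicles quantize at every $t\ge0$. Suppose that $\E\|\varepsilon(0)\|^2<\infty$ and that the process $\bar e$ is jointly measurable. Then
\begin{equation}\label{eq:decay}
\E\|\varepsilon(t)\|^2\le\frac{\beta}{\alpha}\,e^{-t/\beta}\,\E\|\varepsilon(0)\|^2 .
\end{equation}
In particular,

1) $\lim_{t\to\infty}\E[\varepsilon(t)]=0$;

2) $\lim_{t\to\infty}\E\|\varepsilon(t)\|^2=0\le\frac{\Delta^2}{4}(N+1)\,\mathrm{trace}(W)$.
\end{theorem}
\begin{IEEEproof}
Since $\bar e$ is bounded, \eqref{eq:loop} bounds $\|\varepsilon(t)\|$ on each finite interval by a constant times $1+\|\varepsilon(0)\|$. Fubini's theorem therefore lets us take expectations in the integrated form of~\eqref{eq:V}. The vector $\varepsilon(t)$ is a function of $\chi(t)$, so the cross term has mean zero by~\eqref{eq:unb}. Hence, for almost every $t$,
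\[
\frac{d}{dt}\E[V]=-\E\|\varepsilon\|^2\le-\frac1\beta\,\E[V].
\]
This gives \eqref{eq:decay} and 2). Statement 1) follows from $\|\E[\varepsilon]\|^2\le\E\|\varepsilon\|^2$.
\end{IEEEproof}

The limit is zero, so the bound of \cite[Theorem~3]{ZLL2} follows too. The rest of this subsection concerns the meaning of the model and is not needed for Theorem~\ref{thm:stab} or Theorem~\ref{thm:dp}.

\begin{remark}\label{rem:formal}
If $v_0\ne0$ and $\varepsilon(0)$ is deterministic, no process satisfies the hypotheses of Theorem~\ref{thm:stab}. To see this, put $y=\varepsilon-e^{\Ae t}\varepsilon(0)$. Then $y$ solves \eqref{eq:loop}, $y(0)=0$, and $y(t)$ is a function of $\chi(t)$. The proof above gives $y\equiv0$ almost surely. So for almost every $t$ we have $\Be\bar e(t)=0$ almost surely, and then $K(e_1-e_0)=0$, because $H$ is invertible and $B\neq0$.

On the other hand, the first entry $K_1$ of $K$ is nonzero, since otherwise the Hurwitz matrix $A-\lambda_1BK$ would have a zero first column. By independence of the roundings, the variance of $K(e_1-e_0)$ given $\chi(t)$ is at least $K_1^2\,\mathrm{Var}(\Qp(v_0t))$. This is positive whenever $v_0t\notin\Delta\mathbb{Z}$, a contradiction.

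The defect lies in redrawing at every real time, and it affects any proof about that model. It is akin to the known measurability obstruction for a continuum of independent random variables~\cite{HS}.
\end{remark}

In an implementation, the vehicles quantize at the times $kh$, $k=0,1,\dots$, and hold the input \eqref{eq:u} constant on $[kh,(k+1)h)$. This process always exists, and the same cancellation applies to it.

\begin{proposition}\label{prop:hold}
There are $h_0,C>0$, depending only on $A$, $B$, $K$, and $H$, such that the sample-and-hold loop with $0<h\le h_0$ and $\E\|\varepsilon(0)\|^2<\infty$ satisfies $\E[\varepsilon(t)]\to0$ and
\[
\limsup_{t\to\infty}\E\|\varepsilon(t)\|^2\le Ch\Delta^2\le\frac{\Delta^2}{4}(N+1)\,\mathrm{trace}(W).
\]
\end{proposition}
\begin{IEEEproof}
For $0\le s\le h$, integration with constant input gives
$\varepsilon(kh+s)=\Phi_s\varepsilon(kh)-\Gamma_s\bar e(kh)$, where
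\begin{align*}
\Gamma_s&=\int_0^se^{(I_N\otimes A)r}\Be\,dr=s\Be+O(s^2),\\
\Phi_s&=e^{(I_N\otimes A)s}-\Gamma_s=I+s\Ae+O(s^2).
\end{align*}
By Lemma~\ref{lem:R}, $\Phi_s^\top R\Phi_s=R-sI+O(s^2)$. Put $\kappa=1/(2\beta)$. Choose $h_0\in(0,1/\kappa)$ and $c>0$ such that, for $0\le s\le h_0$,
\[
\Phi_s^\top R\Phi_s\le(1-\kappa s)R,\qquad 12N\|\Gamma_s^\top R\Gamma_s\|\le cs^2 .
\]
By \eqref{eq:unb}, the mean $\mu=\E[\varepsilon]$ obeys $\mu(kh+s)=\Phi_s\mu(kh)$, so $\mu^\top R\mu\to0$. Again by \eqref{eq:unb}, the cross term in $V(kh+s)$ has mean zero, and so
\[
\E[V(kh+s)]\le(1-\kappa s)\,\E[V(kh)]+csh\Delta^2 .
\]
Since $0\le1-\kappa s\le e^{-\kappa s}$, induction on $k$ gives
\[
\E[V(t)]\le e^{-\kappa t}\,\E[V(0)]+ch\Delta^2/\kappa .
\]
Take $C=c/(\alpha\kappa)$. Finally, $\Be\neq0$ implies $\mathrm{trace}(W)>0$, so we may decrease $h_0$ until $4Ch_0\le(N+1)\,\mathrm{trace}(W)$.
\end{IEEEproof}

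\subsection{Differential Privacy}
As in~\cite{ZLL,ZLL2}, the mechanism is one release of $\Qp(\chi)$. The vehicle dynamics play no part here, so Remark~\ref{rem:formal} has no bearing on this subsection.

\begin{definition}
Let $\zeta>0$. A random map $\mathcal{M}$ on $\mathbb{R}^\nu$ is \emph{$(\epsilon,\delta)$-differentially private} under $\zeta$-adjacency if
\[
\Prob(\mathcal{M}(\chi)\in\mathcal{S})\le e^{\epsilon}\,\Prob(\mathcal{M}(\chi')\in\mathcal{S})+\delta
\]
for every set $\mathcal{S}$ of outputs whenever $\|\chi-\chi'\|_1\le\zeta$.
\end{definition}

\begin{theorem}\label{thm:dp}
For all $\chi,\chi'\in\mathbb{R}^\nu$ and all $\mathcal{S}\subseteq\Delta\mathbb{Z}^\nu$,
\[
\big|\Prob(\Qp(\chi)\in\mathcal{S})-\Prob(\Qp(\chi')\in\mathcal{S})\big|\le\frac{\|\chi-\chi'\|_1}{\Delta}.
\]
In particular, for $0<\zeta<\Delta$, the quantizer $\Qp$ is $(0,\zeta/\Delta)$-differentially private under $\zeta$-adjacency.
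\end{theorem}
\begin{IEEEproof}
Take independent $U_1,\dots,U_\nu$, uniform on $[0,1)$, and use them to round both inputs:
\[
Y_\ell=\Delta\lfloor\chi_\ell/\Delta+U_\ell\rfloor,\qquad
Y'_\ell=\Delta\lfloor\chi'_\ell/\Delta+U_\ell\rfloor .
\]
The integer $\lfloor n+\theta+U_\ell\rfloor$ is $n+1$ with probability $\theta$ and is $n$ otherwise. So $Y$ and $Y'$ have the laws of $\Qp(\chi)$ and $\Qp(\chi')$. The floor function is monotone, so $Y_\ell-Y'_\ell$ is either always nonnegative or always nonpositive. Hence
\[
\E|Y_\ell-Y'_\ell|=\big|\E[Y_\ell-Y'_\ell]\big|=|\chi_\ell-\chi'_\ell| .
\]
Distinct grid points are at least $\Delta$ apart, and therefore
\begin{align*}
\big|\Prob(Y\in\mathcal{S})-\Prob(Y'\in\mathcal{S})\big|&\le\Prob(Y\ne Y')\\
&\le\frac{\E\|Y-Y'\|_1}{\Delta}=\frac{\|\chi-\chi'\|_1}{\Delta}.
\end{align*}
\end{IEEEproof}

\begin{remark}
For $0<\zeta<\Delta$, the value $\delta=\zeta/\Delta$ cannot be lowered, whatever $\epsilon$ is. Take $\chi=(\zeta,0,\dots,0)$ and $\chi'=0$. The first output entry equals $\Delta$ with probability $\zeta/\Delta$ under $\chi$, and with probability $0$ under $\chi'$.
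\end{remark}

\subsection{Trade-off Between Control and Privacy}
By Theorem~\ref{thm:dp}, the step $\Delta=\zeta/\delta$ achieves a prescribed level $\delta\in(0,1)$ for each release. For $h\le h_0$, Proposition~\ref{prop:hold} then gives
\[
\limsup_{t\to\infty}\E\|\varepsilon(t)\|^2\le Ch\,\zeta^2/\delta^2 .
\]
Faster sampling lowers this bound but produces more releases. We make no privacy claim for the entire stream of messages.

\section{Conclusion}\label{sec:concl}
Both parts of the main result of~\cite{ZLL} come from the unbiasedness of the quantizer. Combined with monotonicity, it makes the expected $\ell_1$ distance between two coupled outputs equal to the distance between the inputs, which gives differential privacy for one release. In the closed loop, it removes the cross term from a Lyapunov identity. This gives the stability statement for the formal continuous-time model, and its counterpart for sample-and-hold control with a small sampling period.

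\end{document}
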